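# Coordinator Memory for Identical Turn-Taking Agents: Every Tame Growth Rate Above log n Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the memory needed to coordinate $n$ copies of a finite CSP agent, in the synthesis model of Bansal, Namjoshi and Sa'ar. The copies have no private actions and never communicate with one another. The specification only requires them to take turns. Here symmetry and modularity settle realizability, since $n$ copies can be coordinated exactly when one can. The size of the best solution behaves very differently. Let $f(n)=\Omega(\log n)$ be polynomial-time computable, and suppose that, up to constant factors, $f(n)$ increases and $f(n)/n^{1-\varepsilon}$ decreases for some $\varepsilon>0$. It is shown that there is an agent whose smallest coordinators have $2^{\Theta(f(n))}$ states. The proof equates coordinator memory, up to constant factors and an additive $O(\log n)$, with the least number of violations of a local rule on permutations. Combined with a known theorem on subgroup tests, this also shows that no algorithm distinguishes agents needing $O(n)$ coordinator states from agents needing at least $2^n$.

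## 1. Introduction

Many coordinated systems are built from repeated parts. A warehouse runs a fleet of robots of one model, and a building contains hundreds of copies of one sensor. The designer of such a system would like to solve the coordination problem for a few devices and reuse the solution for the rest, without wasting memory in the coordinator.

Bansal, Namjoshi and Sa'ar [2] model devices and coordinator as CSP processes and synthesize the coordinator from a temporal specification. Their implementation finds compact coordinators, but only for a few agents. They observe that the environment in their arbiter study is fully symmetric, and propose symmetry and modular reasoning as the way to larger systems. Their hardness theorem concerns realizability for an arbitrary environment, so it places no limit on this proposal.

We examine the proposal in a very favorable case. As in the arbiter, the environment consists of $n$ identical agents that interact only with the coordinator. The specification is fixed, and says that the agents take turns performing one action. Solutions for groups of agents can always be combined. Every realizable instance therefore has a coordinator with $O(n)$ bits of memory, and multiplying the number of agents by $t$ multiplies the memory by at most about $t$.

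One might expect the optimal memory to fall into a few classes: logarithmic if counting agents suffices, and linear if they must be tracked individually. Our main result (Theorem 6.1) is that no such classification exists. Call a function $f$ on the positive integers, with positive integer values, *tame* if it is computable in polynomial time from a binary argument and there are constants $C,\varepsilon>0$ such that

$$f(n)/C\;\le\; f(n')\;\le\; C\,(n'/n)^{1-\varepsilon}f(n)\qquad\text{for all } n\le n'. \tag{1}$$

For every tame $f=\Omega(\log n)$, some agent needs exactly $\Theta(f(n))$ bits. Examples include $\log^2 n$, $2^{\sqrt{\log n}}$, and $n^\alpha\log^\beta n$ for rational $\alpha,\beta$ with $0<\alpha<1$. Apart from the $\varepsilon$, the upper inequality in (1) is the constraint that modular composition imposes in any case. For these agents, coordinating groups of $s$ agents separately wastes a factor $\Omega((n/s)^\varepsilon)$ in the number of bits.

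The central step (Theorem 5.1) converts any local rule about permutations into an agent. A coordinator can save memory by storing one agent's data in other agents. We force it to do so along permutations of the agents, and to pay in memory wherever these violate the rule. The correspondence holds at every $n$, which allows sublinear memory to be measured to within a constant factor.

The same step shows that linear and exponential coordinator size cannot be told apart algorithmically (Theorem 7.1). So the cutoff for realizability is one agent, while the number of agents at which compact coordinators first appear has no computable bound.

## 2. Illustrative Examples

In these examples an agent repeatedly works through a list of phases, after choosing a $K$-bit value $x$. Turn-taking makes all agents finish one phase before any starts the next.

**Example 0: No sharing.** The agent shows $x$ in phase 1 and asks for it in phase 2. The coordinator must carry $Kn$ bits between the phases, so separate coordinators are essentially optimal.

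**Example 1: Sharing.** In phase 1 the agent shows $x$, and receives a $K$-bit value $u$ and a role. In the first role it shows $u$ in phase 2 and asks for $x$ in phase 3. In the second role it asks for $x$ in phase 2 and shows $u$ in phase 3.

A coordinator for one agent has to carry about $K$ bits between phases, so separate coordinators use about $Kn$ bits. A joint coordinator can pair the agents, give partners opposite roles, and store each value in the partner. Every request is then answered by a read in the same phase. For fixed $K$ and even $n$, this takes $O(n)$ states.

**Example 2: Paying for violations.** The pairing is a permutation $g$, and the roles are a predicate $Q$, with $Q(g(i))\ne Q(i)$ for every $i$. If $n$ is odd, this rule must fail somewhere. The coordinator can cope by remembering the value of one leftover agent. We will construct rules that must fail at $\Theta(f(n))$ points, and agents for which no cheaper strategy exists.

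## 3. Background

### 3.1 CSP and Coordination

We use the model of [2]. A process is a finite, possibly nondeterministic, labeled transition system with an initial state. An environment $E$ and a coordinator $M$ synchronize on the public actions of $E$.

Our environments have no private actions. Private actions of a coordinator can be removed without adding states [2, Section 4 and Appendix], so we assume there are none. Every step of $E\parallel M$ is then a synchronization, and every infinite computation is fair in the sense of [2]. We call $M$ a *solution* for an LTL formula if $E\parallel M$ is deadlock-free and all its infinite computations satisfy the formula.

### 3.2 Three Inequalities

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Linearity testing** [3, 4]. If $\phi:\mathbb F_2^n\to\mathbb F_2$ has $\phi(x)+\phi(y)\ne\phi(x+y)$ for a fraction $\rho$ of all pairs, then $\phi$ differs from some linear function on at most a fraction $\rho$ of its inputs.

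**Loomis–Whitney** [16]. Let $A$ be a finite set of $d$-tuples, and let $\pi_j$ delete coordinate $j$. Then $|A|^{d-1}\le\prod_j|\pi_jA|$. In particular, $|A|^{1-1/d}\le\frac1d\sum_j|\pi_jA|$.

**Expansion** [13]. Let $\beta_1,\dots,\beta_4$ send $(x,y)\in\mathbb Z_F^2$ to $(x,x+y)$, $(x,x+y+1)$, $(x+y,y)$ and $(x+y+1,y)$. There is an absolute constant $\gamma>0$ such that $\sum_j|\beta_jU\setminus U|\ge\gamma|U|$ for all $F$ and all $U\subseteq\mathbb Z_F^2$ with $|U|\le F^2/2$.

## 4. Problem Formulation

An *agent* is a process $P$ without private actions that has an action $\mathsf{tick}$. Its copy $P(i)$ has every action tagged with $i$. The environment is $E_n=P(1)\parallel\dots\parallel P(n)$, in which the copies share no actions. The specification is

$$\mathsf{Turn}_n=\bigwedge_i\square\lozenge\,\mathsf{tick}.i\;\wedge\;\bigwedge_{i\ne j}\square\big(\mathsf{tick}.i\to\mathsf X(\neg\mathsf{tick}.i\ \mathsf U\ \mathsf{tick}.j)\big).$$

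It says that all agents tick forever and that the ticks of any two alternate. Tick counts therefore never differ by more than one. In particular, **after $tn$ ticks, every agent has ticked exactly $t$ times.**

**Definition 4.1.** Let $\mathrm{size}_P(n)$ be the least number of states of a solution for $(E_n,\mathsf{Turn}_n)$. Let $\mathrm{mem}_P(n)=\log\mathrm{size}_P(n)$.

Modular reasoning is complete for realizability in this setting.

**Theorem 4.2.** *The instance with $n$ copies of $P$ is realizable if, and only if, the instance with one copy is. If $n=n_1+\dots+n_b$, then $\mathrm{size}_P(n)\le n\prod_j\mathrm{size}_P(n_j)$.*

*Proof.* Split the agents into groups of sizes $n_j$ and take a solution for each. Run these in cyclic order, giving the $j$-th control until it has performed $n_j$ ticks. A counter modulo $n$ suffices for this. Each turn contains one tick of each group member, so ticks alternate both within and between groups.

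Conversely, let $M$ be a solution for $n$ copies. Regard $M\parallel P(2)\parallel\dots\parallel P(n)$ as a coordinator for $P(1)$. It is a solution with private actions, and these can be removed. ∎

## 5. Local Rules and Coordinator Size

The development has three steps.

1. Turn-taking divides a computation into phases. In each phase, the coordinator knows only its own state and what the agents currently show.
2. A sequence of such phases forces a small coordinator to move data along permutations of the agents.
3. Each agent checks a rule on these permutations at its own position.

### 5.1 Rules

Fix finitely many permutation symbols, called *generators*, and finitely many unary predicates. A *word* is an unreduced string of generators and their inverses. It acts by composition, so that $(wg)(i)=w(g(i))$. The empty word is written $\mathsf{id}$.

A *rule* $R$ is a Boolean combination of atoms $Q(w(i))$ and $w(i)=w'(i)$ in one variable $i$. A *structure* on $[n]$ interprets the generators as permutations and the predicates as subsets. The *defect* $\mathrm{def}_R(n)$ is the least number of points violating $R$ in any structure on $[n]$.

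**Theorem 5.1.** *From a rule $R$ and an integer $k\ge1$ one can compute an agent $P$ such that, for some constant $c$ and all $n\ge1$,*

$$2^{k\,\mathrm{def}_R(n)}\;\le\;\mathrm{size}_P(n)\;\le\; c\,n\,2^{c\,\mathrm{def}_R(n)}.$$

The proof occupies the rest of this section. It uses two lemmas that are proved in the Appendix.

**Lemma 5.2 (Normal form).** *Every rule can be effectively replaced by one with the same defect function and the form*
$$R_0\wedge\bigwedge_j\big(A_j\to w_j(i)=w'_j(i)\big).$$
*Here $R_0$ is a propositionally satisfiable combination of predicate atoms, each $A_j$ is a predicate atom, and all words are nonempty.*

**Lemma 5.3 (Rigidity).** *There is an absolute integer constant $C_0$ with the following property. Let $\mathcal P$ be a set of pairs of subsets of $[n]$ in which every subset occurs as a first component. Suppose that*
$$\big||S\cup S'|-|T\cup T'|\big|\le\xi\qquad\text{for all }(S,T),(S',T')\in\mathcal P.$$
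*Then some permutation $\sigma$ satisfies $|T\,\triangle\,\sigma^{-1}(S)|\le C_0\xi$ for all $(S,T)\in\mathcal P$.*

### 5.2 Scripted Agents

A *script* consists of a finite set of inputs, a list of $r$ questions, and a set of accepted records. A *record* is an input followed by the answers given so far. Question $t$ has a finite set of answers and a *view*, which is a function of the input and the first $t-1$ answers.

The agent for a script stores its record and passes through stages $0,\dots,2r$, advancing at each tick.

- The tick that leaves stage $0$ chooses the input nondeterministically.
- In stage $2t-1$, the action $\mathsf{read}.v$ is a self-loop, where $v$ is the view of question $t$. The agent accepts one action $\mathsf{write}.a$, for any answer $a$, and only then enables $\mathsf{tick}$. The view stays readable after the write.
- Even stages offer only $\mathsf{tick}$. In stage $2r$ it is enabled exactly when the record is accepted, and it restores the initial state.

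**Lemma 5.4.** *Let $M$ be a solution for $n$ copies of a scripted agent. There are functions $\Psi_1,\dots,\Psi_r$, each mapping a state of $M$ and $n$ views to a state of $M$ and $n$ answers, with the following property. For every choice of inputs, applying these functions in turn from the initial state of $M$ produces $n$ accepted records.*

*Proof.* Let phase $t$ be the part of a computation after tick number $2(t-1)n$, up to and including tick number $2tn$. In this phase each agent ticks, handles question $t$, and ticks again. The action sequences by which it can do so depend only on its view.

For each starting state of $M$ and vector of views that occur together in phase $t$ of some computation, fix one such phase. Let $\Psi_t$ return its final coordinator state and its answers. The same phase can be replayed whenever the same state and views occur. Define $\Psi_t$ arbitrarily elsewhere.

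Every vector of inputs occurs in some computation, since $M$ cannot restrict the choice of inputs and never deadlocks. By induction on $t$, applying the functions describes an actual computation. Every agent must tick again after phase $r$, so every record is accepted. ∎

### 5.3 The Agent for a Rule

Let $R$ be in normal form. Let $W$ contain the generators and all prefixes of the words in $R$, including $\mathsf{id}$. A *name* is a pair $(w,b)$, where $w\in W$ and $b$ is either a predicate or the symbol $*$. Put
$$\Lambda=\sum_{(w,b)}|w|,\qquad K=8C_0\Lambda k.$$

The input of agent $i$ is a value $x_i\in\{0,1\}^K$ and a bit $y_i$. Write $Y=\{i:y_i=1\}$. The coordinator will give each agent one bit per name $p$. These bits define a set $S_p\subseteq[n]$. Given a structure, the *intended* sets are
$$S_{(w,Q)}=w^{-1}(Q),\qquad S_{(w,*)}=w^{-1}(Y).$$

A *link* is a triple $(g,(w,b),(wg,b))$ with $wg\in W$, or a triple $(g,(wg^{-1},b),(w,b))$ with $wg^{-1}\in W$, where $g$ is a generator. For every link $(g,p,q)$, the intended sets satisfy $S_q=g^{-1}(S_p)$.

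Agent $i$ asks the following questions.

1. It shows $x_i$. The answer is a value $u^g_i\in\{0,1\}^K$ for each generator $g$ and a bit for each predicate.
2. It shows $y_i$. The answer is a bit for each name.
3. For each link $(g,p,q)$ it asks two more questions, about the following two values:
   - $x_i$ if $i\in S_p$, and $\bot$ otherwise;
   - $u^g_i$ if $i\in S_q$, and $\bot$ otherwise.

   One question shows the first value and asks for the second. The other shows the second and asks for the first.

The record is accepted if three conditions hold.

- **(A)** The bit for $(\mathsf{id},*)$ is $y_i$. The bit for $(\mathsf{id},Q)$ is the bit given for $Q$ in question 1.
- **(B)** $R$ is true when $Q(w(i))$ is read as the bit for $(w,Q)$, and $w(i)=w'(i)$ is read as equality of the bits for $(w,*)$ and $(w',*)$.
- **(C)** All link questions were answered correctly.

This script depends on neither $i$ nor $n$.

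### 5.4 From Structures to Coordinators

Take a structure whose set $B$ of violating points has size $\mathrm{def}_R(n)$. For each question, the coordinator ticks all agents in order, answers them in order, and ticks them all again. After the last question it ticks them once more and restarts.

In question 1 it writes $u^g_i=x_{g(i)}$ and the true predicate values. In question 2 it writes the intended bits at all $i\notin B$. At $i\in B$ it keeps the intended bits for $\mathsf{id}$, chooses the other predicate bits to satisfy $R_0$, and sets the other $*$-bits to $0$. Conditions (A) and (B) then hold everywhere.

Let $B'$ consist of $B$ and its images under the generators and their inverses. For $i\in B'$, the coordinator remembers the input and the first two answers, which determine all later answers. For $i\notin B'$, the correct answers for a link $(g,p,q)$ are the current views of agents $g(i)$ and $g^{-1}(i)$, respectively. This gives (C).

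Each answer requires a bounded number of reads at fixed positions. The state consists of a program counter with $O(n)$ values, $O(1)$ scratch bits, and $O(|B|)$ stored bits. This proves the upper bound of Theorem 5.1.

### 5.5 From Coordinators to Structures

Let a solution have $m$ states, and put $\eta=(\log m)/K$. Apply Lemma 5.4. The state and the answers after question 1 are functions of $x=(x_i)_i$. So some state is reached for all $x$ in a set $X$ of size at least $2^{Kn}/m$. From now on, $x$ is uniformly distributed on $X$.

The sets $S_p$ now depend only on $Y$. By (A), $S_{(\mathsf{id},*)}=Y$. Also by (A), $S_{(\mathsf{id},Q)}$ equals a set written before $Y$ was shown, so it is the same for all $Y$. Interpret $Q$ by this set.

**Recovering the permutations.** Measure Shannon entropy $H$ in units of $K$ bits. Fix a generator $g$ and write $u=u^g$. Let $\mathcal P_g$ be the set of pairs $(S,T)$ with
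$$H(u_T\mid x_S)\le\eta\quad\text{and}\quad H(x_S\mid u_T)\le\eta.$$
For every $Y$ and every link $(g,p,q)$, the pair $(S_p,S_q)$ lies in $\mathcal P_g$. Indeed, by (C) and Lemma 5.4, each of $x_{S_p}$ and $u_{S_q}$ is determined by the other together with one coordinator state. The link $(g,(\mathsf{id},*),(g,*))$ shows that every set occurs as a first component.

We have $H(x)\ge n-\eta$. A pair with $S=[n]$ gives $H(u)\ge n-2\eta$. Each coordinate has entropy at most $1$, so for all $S$ and $T$,
$$|S|-\eta\le H(x_S)\le|S|,\qquad |T|-2\eta\le H(u_T)\le|T|.$$
For two pairs in $\mathcal P_g$, it follows that
$$|T\cup T'|-2\eta\le H(u_{T\cup T'})\le H(x_{S\cup S'})+2\eta\le|S\cup S'|+2\eta.$$
Exchanging the roles of $x$ and $u$ gives $|S\cup S'|\le|T\cup T'|+3\eta$. Lemma 5.3 therefore applies with $\xi=4\eta$. Interpret $g$ by the resulting permutation.

**Counting violations.** We now have a structure that does not depend on $Y$. Every link satisfies $|S_q\,\triangle\,g^{-1}(S_p)|\le4C_0\eta$. By induction on $|w|$, the set $S_{(w,b)}$ differs from its intended value in at most $4C_0\eta|w|$ points. Thus, for each $Y$, at most $4C_0\Lambda\eta$ agents receive an unintended bit.

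Let $i$ violate $R$, and choose $Y$ uniformly. If $R_0$ fails at $i$, the intended bits always fail (B). Otherwise some $A_j$ holds with $w_j(i)\ne w'_j(i)$, and the intended bits fail (B) with probability at least $1/2$. Since every record is accepted, $i$ receives an unintended bit with probability at least $1/2$. Hence
$$\tfrac12\,\mathrm{def}_R(n)\le4C_0\Lambda\eta=\frac{\log m}{2k}.$$
This completes the proof of Theorem 5.1. ∎

## 6. Rules with a Prescribed Defect

**Theorem 6.1.** *For every tame $f$ there is a rule $R$ with $\mathrm{def}_R(n)=\Theta(f(n))$. If also $f(n)=\Omega(\log n)$, there is an agent $P$ with $\mathrm{mem}_P(n)=\Theta(f(n))$.*

The second statement follows from the first by Theorem 5.1. The difficulty in the first is that violations may be placed anywhere, including inside the machinery that computes $f$. We first force many points to be marked. We then attach a computation to each mark, in such a way that one violation spoils at most one computation.

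Fix $d\ge2$ with $\theta:=1-1/d>1-\varepsilon$, and put $n_\ell=2^{d\ell}$. By (1), $f(n)=o(n^\theta/\log n)$. Implicit constants in this section depend only on $f$ and $d$.

### 6.1 Forcing Marks

The first rule describes $d$ independent binary counters. Its generators are $p$ and $a_j,h_j$, and its predicates are $\mathsf{Active}$ and $\mathsf{Odd}_j,\mathsf{End}_j$, for $j\in[d]$.

At every point $i$, one of $i,p(i),\dots,p^{2^d-1}(i)$ must be active. At an active point $i$, the following must hold for all $j$.

- **(C1)** The points $a_j(i)$ and $h_j(i)$ are active, $\mathsf{Odd}_j(a_j i)\ne\mathsf{Odd}_j(i)$, and $\mathsf{End}_j(h_j i)=\mathsf{End}_j(i)$.
- **(C2)** $h_ja_j^2(i)=a_jh_j(i)$, unless $\mathsf{End}_j(i)$ or $\mathsf{End}_j(a_ji)$ holds.
- **(C3)** For $l\ne j$, we have $h_la_j(i)=a_jh_l(i)$ and $\mathsf{Odd}_l(a_ji)=\mathsf{Odd}_l(i)$.

An active point is *marked* if it satisfies some $\mathsf{End}_j$.

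**Lemma 6.2.**

*(a) If $\ell\ge1$ and $n_\ell\le n<n_{\ell+1}$, some structure on $[n]$ has no violations and at most $d\,n_\ell^\theta$ marks.*

*(b) Let $D=\lfloor\log n\rfloor+1$. Every structure on $[n]$ with $\mu$ marks and $\delta$ violations satisfies $\mu+dD\delta\ge2^{-d-2}n^\theta$.*

*Proof.* (a) Take $(\mathbb Z_{2^\ell})^d$ as the set of active points. On coordinate $j$, let $a_j$ add one, and let $h_j$ rotate the $\ell$ binary digits one place toward the low end. Let $\mathsf{Odd}_j$ say that this coordinate is odd, and $\mathsf{End}_j$ that it equals $2^\ell-1$. For $v\le2^\ell-3$ we have $h_j(v+2)=h_j(v)+1$, which is (C2). Conditions (C1) and (C3) are immediate. Let $a_j$ and $h_j$ fix the inactive points. Give $p$ cycles of length at most $2^d$, each containing one active point.

(b) We may assume $\delta\le n/2$. Then at least $n/2^{d+1}$ points are active. Define signatures
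$$Z_j(i)=\big(\mathsf{Odd}_j(h_j^s i)\big)_{0\le s<D},\qquad Z=(Z_1,\dots,Z_d).$$
Call an active point $i$ a *stop* if it is marked, or if $h_j^s(i)$ violates the rule for some $j$ and some $0\le s<D$. The number $b$ of stops is at most $\mu+dD\delta$. Let $A$ be the set of the other active points.

Let $i\in A$. By (C1), each $h_j^s(i)$ with $s<D$ is active and fails $\mathsf{End}_j$. Applying (C3) at these points gives $Z_l(a_ji)=Z_l(i)$ whenever $l\ne j$.

Next fix $j$, and write $a=a_j$ and $h=h_j$. Suppose $i_t=a^t(i)$ lies in $A$ for $0\le t\le T$, where $T<2^D$. We claim that
$$h^s(i_{t+2^s})=a\,h^s(i_t)\qquad\text{whenever }t+2^s\le T.\tag{2}$$
This is clear for $s=0$. For the inductive step, let $t+2^{s+1}\le T$ and $q=h^s(i_t)$. By induction, $a(q)=h^s(i_{t+2^s})$ and $a^2(q)=h^s(i_{t+2^{s+1}})$. Neither $q$ nor $a(q)$ satisfies $\mathsf{End}_j$. So (C2) at $q$ gives (2) for $s+1$.

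By (2) and (C1), advancing $t$ by $2^s$ flips bit $s$ of $Z_j(i_t)$. Every difference $t'-t>0$ is an odd multiple of some $2^s$ with $s<D$. Hence the values $Z_j(i_t)$ are distinct.

Since $n<2^D$, no cycle of $a_j$ lies entirely in $A$. Thus $A$ splits into maximal $a_j$-paths. Each is followed by its own stop, so there are at most $b$ paths. The map $Z$ sends each path injectively into a line in direction $j$.

Let $A_t$ be the set of values that $Z$ takes at least $t$ times on $A$. A line in direction $j$ that meets $A_t$ receives at least $t$ paths. Therefore $\sum_{t\ge1}|\pi_jA_t|\le b$ for each $j$. By Loomis–Whitney,
$$|A|^\theta\le\sum_{t\ge1}|A_t|^\theta\le b.$$
It follows that $(n/2^{d+1})^\theta\le(|A|+b)^\theta\le2b$, which proves (b). ∎

### 6.2 Labels

For $\ell\ge1$ put
$$F_\ell=\big\lceil\sqrt{f(n_\ell)}\big\rceil,\qquad N_\ell=\big\lceil d\,n_\ell^\theta/F_\ell^2\big\rceil,\qquad V_\ell=\{\ell\}\times\mathbb Z_{F_\ell}^2\times\mathbb Z_{N_\ell}.$$
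Then $N_\ell=O(n_\ell^\theta/f(n_\ell))$ and $d\,n_\ell^\theta\le|V_\ell|=O(n_\ell^\theta)$.

An element $(\ell,z,c)$ of $V_\ell$ is a *label*. It is *forbidden* if $c=0$. Let $\beta_0$ add one to $c$, and let the expander maps $\beta_1,\dots,\beta_4$ act on $z$. All five maps permute $V_\ell$. Write $\partial U=\sum_{j=0}^4|\beta_jU\setminus U|$.

**Lemma 6.3.** *Uniformly over all $\ell$, all $n$, and all $U\subseteq V_\ell$ without forbidden labels,*
$$\partial U=\Omega\big(f(n)\min\{1,|U|/n^\theta\}\big).$$

*Proof.* Suppose that each value of $c$ occurs in at most $F_\ell^2/2$ elements of $U$. Expansion gives $\partial U\ge\gamma|U|$, which suffices because $f(n)=O(n^\theta)$.

Otherwise more than $F_\ell^2/2$ values of $z$ occur in $U$. Each value that occurs contributes to $\beta_0U\setminus U$, since its $\beta_0$-cycle contains a forbidden label. Hence
$$\partial U\ge\max\{F_\ell^2/2,\ |U|/N_\ell\}.$$
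If $n_\ell\ge n$, the first term is $\Omega(f(n))$ by (1). If $n_\ell<n$, the second is $\Omega(|U|f(n_\ell)/n_\ell^\theta)$, which is $\Omega(|U|f(n)/n^\theta)$ by (1). ∎

### 6.3 Attaching Computations

Encode the labels in $V_\ell$ by strings of a common length $O(\ell)$. The first bit says whether the label is forbidden, and $\ell$ is included in unary. Since $f$ is tame, a polynomial-time machine recognizes the six-track strings $(v,\beta_0v,\dots,\beta_4v)$, where $v$ is a label.

The standard tableau encoding turns this machine into a finite set of Wang tiles. Tiles may carry the flags *left*, *right*, *bottom* and *top*, and bottom tiles carry a letter. A tiled rectangle is *correct* if adjacent tiles match and each flag appears exactly on its side. The bottom row of every correct rectangle is an accepted string padded with blanks. Conversely, the strings for all $v\in V_\ell$ have correct rectangles of common dimensions polynomial in $\ell$.

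Add generators $\mathsf{east},\mathsf{north},e_0,\dots,e_4$, and predicates that assign to each point either a tile or nothing. A *root* is a point with a bottom-left tile. The rule $R$ consists of the counter rule, the requirement that every marked point be a root, and the following conditions at each point $i$ with a tile.

- **(T1)** $\mathsf{east}$ and $\mathsf{north}$ commute at $i$.
- **(T2)** If $i$ is not right, then $\mathsf{east}(i)$ has a matching tile that is not left and has the same bottom and top flags. If $i$ is not top, then $\mathsf{north}(i)$ has a matching tile that is not bottom and has the same left and right flags.
- **(T3)** If $i$ is bottom, then each $e_j$ commutes with $\mathsf{east}$ at $i$. Moreover, $e_j(i)$ is bottom with the same left and right flags, and its first track equals the $\beta_j$-track of $i$.
- **(T4)** If $i$ is a root, its first track does not announce a forbidden label.

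### 6.4 Proof of Theorem 6.1

**Upper bound.** Let $n$ be large, with $n_\ell\le n<n_{\ell+1}$. Take one rectangle for each $v\in V_\ell$ and close it into a torus. Let $e_j$ map it cell by cell to the rectangle of $\beta_jv$. This uses $n_\ell^\theta\,\ell^{O(1)}\le n$ points. The remaining points have no tile and are fixed by the new generators.

Superimpose the structure of Lemma 6.2(a). There are at least as many roots as marks, so the points can be identified in such a way that every mark is a root. The only violations are the $F_\ell^2=O(f(n))$ roots with forbidden labels.

**Lower bound.** Consider a structure on $[n]$ with $\delta$ violations, for large $n$. We may assume $\delta\le f(n)$. Since $f(n)=o(n^\theta/\log n)$, Lemma 6.2(b) gives $\Omega(n^\theta)$ marks, and hence $\Omega(n^\theta)$ roots.

Starting at a root $i$, follow $\mathsf{east}$ to the first point that is right or violating. Such a point exists: otherwise (T2) would prevent a return to $i$, which is left. Likewise follow $\mathsf{north}$ to the first point that is top or violating. The two walks give the dimensions of an array
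$$q(s,t)=\mathsf{east}^s\,\mathsf{north}^t(i).$$
Call $i$ *sound* if no point of this array violates $R$. In that case (T1) and (T2) make the array a correct rectangle. Its first track gives $i$ a label, which is not forbidden by (T4).

At most $\delta$ roots are unsound. To see this, choose for an unsound root $i$ a violating point $q(s,t)$ with $s+t$ minimal. Conditions (T1) and (T2) at the earlier points propagate the flags. They show that among $q(0,t),\dots,q(s,t)$ only the first is left, and that among $q(0,0),\dots,q(0,t)$ only the first is bottom. So $i$ can be recovered from the violating point: apply $\mathsf{east}^{-1}$ until a left tile appears, then apply $\mathsf{north}^{-1}$ until a bottom tile appears.

Let $\nu(v)$ be the number of sound roots with label $v$. We have shown that $\sum_v\nu(v)=\Omega(n^\theta)$. By (T3), $e_j$ sends a sound root labeled $v$ to a root that is either unsound or labeled $\beta_jv$. As $e_j$ is injective,
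$$\sum_v\max\{0,\ \nu(v)-\nu(\beta_jv)\}\le\delta.$$
For $t\ge1$, put $U_{\ell,t}=\{v\in V_\ell:\nu(v)\ge t\}$. The left side above equals $\sum_{\ell,t}|\beta_jU_{\ell,t}\setminus U_{\ell,t}|$. Summing over $j$ and applying Lemma 6.3 gives
$$5\delta\ \ge\ \sum_{\ell,t}\partial U_{\ell,t}\ =\ \Omega\Big(f(n)\min\Big\{1,\ n^{-\theta}\sum_{\ell,t}|U_{\ell,t}|\Big\}\Big)\ =\ \Omega(f(n)),$$
because $\sum_{\ell,t}|U_{\ell,t}|=\sum_v\nu(v)$. ∎

**Corollary 6.4.** *Let $P$ be an agent from Theorem 6.1, and let $s$ be a sufficiently large divisor of $n$. Separate solutions for $n/s$ groups of $s$ agents use $\Omega\big((n/s)^\varepsilon\,\mathrm{mem}_P(n)\big)$ bits in total.*

*Proof.* They use $\Omega((n/s)f(s))$ bits. Now apply (1). ∎

## 7. Hardness of Compact Coordination

A *subgroup test* [5] picks a random point of a finite permutation action and one of finitely many challenges. Each challenge is a Boolean condition on which words, from a finite list, fix the point. The conjunction of the challenges of positive probability is therefore a rule.

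Bowen, Chapman, Lubotzky and Vidick [5, Theorems 7.3 and 7.4], with the companion paper [6], prove the following. It is also stated in this form in [18, Proposition 2]. From a Turing machine one can compute a subgroup test and a rational $\rho>0$. If the machine halts, some finite action passes the test with certainty. If it does not halt, every finite action fails with probability at least $\rho$.

Only the present section uses this result.

**Theorem 7.1.** *From a Turing machine one can compute an agent $P$, realizable for all $n$, with the following property. If the machine halts, then $\mathrm{size}_P(n)=O(n)$. Otherwise $\mathrm{size}_P(n)\ge2^n$ for all $n$.*

*Proof.* Let $R$ be the rule of the test, and apply Theorem 5.1 with $k=\lceil1/\rho\rceil$. If the machine halts, there is a structure without violations on some number $n_0$ of points. Disjoint copies of it leave fewer than $n_0$ points over, so $\mathrm{def}_R(n)<n_0$. Otherwise $\mathrm{def}_R(n)\ge\rho n$ for all $n$. ∎

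**Corollary 7.2.** *For every computable function $b$ from agents to integers, there is an agent $P$ with $\mathrm{size}_P(n)=O(n)$ such that $\mathrm{size}_P(n)\ge2^n$ for all $n\le b(P)$.*

*Proof.* Suppose not. Then the machine in Theorem 7.1 halts exactly when $\mathrm{size}_P(n)<2^n$ for some $n\le b(P)$. This can be decided by enumerating and model checking coordinators. ∎

For this agent, any division into groups of at most $b(P)$ copies uses at least $n$ bits. A joint coordinator needs only $\log n+O(1)$.

## 8. Discussion and Related Work

The results separate two aims of the program proposed in [2]. For identical turn-taking agents, symmetry and modularity reduce the search for *some* coordinator to a single agent. They give no computable cutoff for finding a *compact* coordinator, and the optimal memory has no short list of growth rates.

The agents constructed here are large and designed for the purpose, so practical families may behave better. The proofs rely on turn-taking. They do not cover specifications that constrain each agent separately, or rates such as $n/\log n$ that are not tame.

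**Parameterized and symmetric synthesis.** Parameterized verification is undecidable in general [1], although cutoffs exist for token rings [10]. Jacobs and Bloem [14] study parameterized synthesis, and Ehlers and Finkbeiner [9] study the synthesis of symmetric implementations. Their negative results concern the existence of distributed implementations. Here the coordinator is centralized, existence is decided on one agent, and all of the difficulty lies in size.

**Amortization and coding.** Joint solutions are known to beat separate ones in communication complexity [12], and a script resembles a coding network whose block length is the number of agents. Li [15] proved that network coding is undecidable. Yashfe [17], building on joint work with Kühne, proved the same for limits of entropy functions. Both recover group structure from entropy constraints. Recent papers show that channel and network capacities are uncomputable [18, 19]. In particular, [18] already uses the subgroup-test gap to prove a many-copy quantity uncomputable, as Section 7 does.

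Those results concern exact solvability or limiting rates. The limiting memory per agent is zero for every agent in Theorem 6.1, so rates cannot distinguish these agents. The contributions here are the two-sided bound at each $n$ in Theorem 5.1 and the realization of every tame defect function.

**Approximate permutation structures.** The defect function is a relative of Cornulier's sofic profile [7]. Douglas and Mghirbi [8] construct groups with nearly exponential sofic profile, along with quantum channels that need nearly linear memory. Lemma 5.3 is a stability statement of the kind studied by Farah for approximate Boolean homomorphisms [11], and its proof uses the self-correction method of [4]. Condition (C2) is the Baumslag–Solitar relation.

## Appendix

### A.1 Proof of Lemma 5.2

Push all negations to the atoms. For each literal $w(i)\ne w'(i)$, add two predicates that encode a color, and replace the literal by "$w(i)$ and $w'(i)$ have different colors." The new condition implies the old one. Conversely, the graph whose edges are the pairs $\{w(i),w'(i)\}$ of distinct points has degree at most two. It has a proper 3-coloring, which makes the two conditions agree at every point. The defect is therefore unchanged.

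Replace each remaining equality by a fresh predicate atom $A_j$, and add the conjunct $A_j\to w_j(i)=w'_j(i)$. Again the new rule implies the old one at each point. The two agree when $A_j$ is interpreted by the equality.

Finally, add a generator $g$ and a predicate $Q$, and replace the empty word by $gg^{-1}$. If $R_0$ is propositionally unsatisfiable, replace it by $Q(gg^{-1}(i))\wedge\neg Q(g^{-1}g(i))$. This formula is also false at every point of every structure, but it is propositionally satisfiable. ∎

### A.2 Proof of Lemma 5.3

Write $A\approx B$ for $|A\triangle B|=O(\xi)$. All constants in this proof are absolute.

**Boolean operations.** Taking the two pairs equal gives $\big||S|-|T|\big|\le\xi$. If $S\subseteq S'$, then
$$|T\setminus T'|=|T\cup T'|-|T'|\le2\xi.$$
In particular, any two partners of $S$ differ in at most $4\xi$ points. It suffices to treat one partner $\Phi(S)$ for each $S$.

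At most $4\xi$ points of $\Phi(S)\cup\Phi(S')$ lie outside $\Phi(S\cup S')$, and the sizes of these two sets differ by at most $2\xi$. Hence $\Phi(S\cup S')\approx\Phi(S)\cup\Phi(S')$.

The sets $\Phi(S)$ and $\Phi(S^c)$ cover at least $n-\xi$ points, and their sizes sum to at most $n+2\xi$. Hence $\Phi(S^c)\approx\Phi(S)^c$. It follows that $\Phi$ also respects $\cap$ and $\triangle$ up to $O(\xi)$ points.

**Linearity.** Identify sets with vectors in $\mathbb F_2^n$, and apply linearity testing to each output coordinate of $\Phi$. The failure probabilities sum to $O(\xi)$. So there is a linear map $L$ with $\mathbb E\,|\Phi(U)\triangle L(U)|=O(\xi)$ for uniform $U$. For any fixed $S$,
$$|\Phi(S)\triangle L(S)|\le O(\xi)+|\Phi(U)\triangle L(U)|+|\Phi(S\triangle U)\triangle L(S\triangle U)|.$$
Averaging over $U$ gives $\Phi(S)\approx L(S)$ for every $S$. Thus $L$ too preserves sizes and intersections up to $O(\xi)$.

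**The permutation.** Coordinate $j$ of $L$ is the parity $L_j$ over some set $I_j$. If $|I_j|\ge2$, the bilinear form
$$(S,S')\mapsto L_j(S\cap S')+L_j(S)L_j(S')$$
is nonzero, as two distinct singletons in $I_j$ show. It therefore equals $1$ on at least a quarter of all pairs. Since $L(S\cap S')\approx L(S)\cap L(S')$, there are $O(\xi)$ such coordinates. If $I_j=\emptyset$, then $j\notin L([n])$, so there are $O(\xi)$ of these as well.

On the set $J$ of remaining coordinates, write $I_j=\{\tau(j)\}$. The set $S_0=[n]\setminus\tau(J)$ satisfies $L(S_0)\subseteq[n]\setminus J$, so $|S_0|=O(\xi)$. Choose one preimage for each element of $\tau(J)$, restrict $\tau$ to these preimages, and extend the restriction to a permutation $\sigma$. Then $I_j=\{\sigma(j)\}$ for all but $O(\xi)$ coordinates $j$. Therefore $\Phi(S)\approx L(S)\approx\sigma^{-1}(S)$ for every $S$. ∎
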